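\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\gap}{\operatorname{gap}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{notation}{Notation}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\begin{document}

\title{The Coverage Depth Problem Just Beyond\\ the MDS Length Over Large Prime Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reed--Solomon codes of length up to $q+1$ attain the MDS bound on the expected number of reads in DNA storage. We study how far this bound can be improved for longer linear codes. Let $p$ be a large prime, let $n=p+1+j$ with $j\ge1$, and suppose that $m=\min\{k,n-k\}\ge3$ and $n-m\ge0.99p$. We prove that the best $[n,k]_p$ code exceeds the MDS bound by $\frac{n}{n-k}\min\{1/p,\,mj/p^2\}$ reads, up to absolute constant factors. The estimate is asymptotically exact when $mj=o(p)$. The proof rests on a stability version of the theorems of Segre and Voloch: at least $0.99p$ points of the plane over $\F_p$ lie largely on a conic whenever their density of collinear triples is at most a small constant times $1/p$.
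\end{abstract}

\section{Introduction}
A DNA storage system keeps its data in an unordered pool of synthetic strands. The sequencer samples this pool at random, so the cost of retrieving a file depends on how many samples, or \emph{reads}, are needed before it can be decoded. The \emph{coverage depth problem} of~\cite{cover} asks for the code that makes the expected number of reads smallest.

MDS codes are optimal whenever they exist~\cite{cover}. Bertuzzo, Ravagnani and Yaakobi~\cite{source} asked what can be achieved when the field is too small for them. They computed the expectation for simplex and Hamming codes and compared it with the MDS bound as the field size $q$ grows. Further families were treated in~\cite{extended}. Simplex codes have since been proved optimal~\cite{gross,kong}, as have Hamming and first-order Reed--Muller codes~\cite{gross}. The latter paper also analyzes random codes. The related problem of maximizing the number of bases among $n$ vectors was studied in~\cite{pol,ellis}, with sharp results for $n$ large.

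These results leave open what happens just after the length passes $q+1$. Over a prime field $\F_p$, Ball~\cite{ball} proved that no $[p+2,k]_p$ code with $2\le k\le p$ is MDS. This guarantees one singular maximal minor in a generator matrix, out of possibly exponentially many. It does not exclude codes whose coverage depth is exponentially close to the MDS bound.

This paper determines the order of the gap for large primes $p$, provided that $k$ and $n-k$ are at least $3$ and one of them is at least $0.99p$. The last condition holds at every length $n\ge p+2$ if the rate is at most $1\%$ or at least $99\%$, and at every rate if $n\ge1.98p$. At low rates, each strand beyond the first $p+1$ increases the gap by about $k/p^2$, until it reaches the order $1/p$ achieved by random codes. At rate $1\%$ a single extra strand already forces this order.

Our main tool is geometric. Segre~\cite{segre} showed that $q+1$ points of a plane of odd order $q$, no three collinear, form a conic. Voloch~\cite{voloch} showed that over $\F_p$ about $44p/45$ such points must lie on a conic. We obtain a stability version that allows a number of collinear triples of order $p^2$. We follow their strategy of combining Segre's lemma of tangents with a count of points on a curve in the dual plane. The lemma of tangents has been applied to sets with collinear triples before~\cite{bsw,bm,bc}. The new steps are to replace Segre's envelope by a rational function and to control the singularities of its branch curve. We then lift the result to higher dimension by projecting from two points, as is done for MDS codes in~\cite{km}.

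Section~\ref{sec:problem} states the problem, and Section~\ref{sec:rs} studies Reed--Solomon codes with added columns. Sections~\ref{sec:plane} and~\ref{sec:higher} prove the stability results. Section~\ref{sec:estimates} derives the estimates on the coverage depth and compares them with earlier bounds.

\section{Problem Statement}\label{sec:problem}
Throughout, $q$ is a prime power, $p$ is a prime, all codes are linear, and $H_i$ is the $i$-th harmonic number. ``Large'' means larger than an absolute constant, and all implied constants are absolute.

Given an $[n,k]_q$ code $\mC$, draw the columns of a generator matrix independently and uniformly until they span $\F_q^k$. The expected number of draws is denoted by $\E[\mC]$, and its minimum over all $[n,k]_q$ codes by $\E_{\rm opt}[n,k]_q$.

\begin{theorem}[see \cite{cover}]
We have $\E[\mC]\ge\widehat\E[n,k]_q\triangleq n(H_n-H_{n-k})$, with equality exactly when $\mC$ is MDS.
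\end{theorem}

The next problem is equivalent to computing the minimum in~\cite[Problem~2]{source} for lengths above $q+1$.

\begin{problem}[\textbf{The Gap to the MDS Bound}]\label{prob}
For $n\ge q+2$, determine
\[
\gap[n,k]_q\triangleq\E_{\rm opt}[n,k]_q-\widehat\E[n,k]_q .
\]
\end{problem}

Let $\varphi_s(\mC)$ be the fraction of the $s$-sets of columns that do not span $\F_q^k$. The formula of~\cite[Proposition~2]{source} can be written as
\begin{equation}\label{eq:gap}
\E[\mC]-\widehat\E[n,k]_q=\sum_{s=k}^{n-1}\frac{n}{n-s}\,\varphi_s(\mC).
\end{equation}
Our lower bounds use only the first term.

\begin{definition}
For a $k\times n$ matrix $G$ of any rank, $\sigma(G)$ is the fraction of the $k$-sets of columns that are linearly dependent. If $G$ generates $\mC$, we write $\sigma(\mC)=\sigma(G)=\varphi_k(\mC)$.
\end{definition}

For a non-zero column $a$, the \emph{contraction} $G/a$ consists of the images of the other columns in $\F_q^k/\langle a\rangle$. We set $\sigma(G/a)=1$ if $a=0$.

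\begin{remark}\label{rem:minors}
By double counting, $\sigma(G)$ is the average of $\sigma(G/a)$ over the columns $a$. If $n>k$, it is also the average of $\sigma$ over the matrices obtained by deleting one column. Hence we can lower either $k$ or $n-k$, keeping the other fixed, without increasing $\sigma$. Moreover, $\sigma(\mC)=\sigma(\mC^\perp)$, since the minimal information sets of $\mC^\perp$ are the complements of those of $\mC$.
\end{remark}

\begin{notation}
We write $m=\min\{k,n-k\}$ and $j=n-q-1$. We fix $c=10^{-16}$, and we do not try to optimize this value.
\end{notation}

\section{Performance of Lengthened Reed--Solomon Codes}\label{sec:rs}
Let $\Lambda_d$ be the space of binary forms of degree $d$, and let $V$ have dimension $k$. Identify $V^*$ with $\Lambda_{k-1}$. The evaluation functionals then form a \emph{normal rational curve} (NRC) in $\PP(V)$. For $k\le q+1$, its $q+1$ rational points are the columns of a generator matrix of a doubly extended Reed--Solomon code. For $k=3$ the curve is a non-singular conic. We use the following standard facts.
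\begin{itemize}
\item Any $k$ points of an NRC, counted with multiplicity, are independent.
\item For $k\ge3$, projection from one of its points maps an NRC isomorphically onto an NRC. The center is sent to the image of its tangent line.
\item Two NRCs with $k+2$ common points coincide. The identification of $V^*$ with $\Lambda_{k-1}$ is unique up to scaling and a linear change of variables.
\end{itemize}

Adding random columns to a Reed--Solomon code gives an upper bound for Problem~\ref{prob} over every field.

\begin{proposition}\label{prop:upper}
If $j\ge1$ and $m\ge2$, then
\[
\gap[n,k]_q\le\frac{n}{n-k}\,\min\Big\{1,\frac{mj}{n}\Big\}\,\frac{q^2}{(q-1)^3}.
\]
\end{proposition}
\begin{proof}
We build an $m\times n$ matrix $B$ of rank $m$. If $m\le q+1$, we fix $q+1$ columns to be the points of an NRC. Otherwise we fix $m$ columns to form an identity matrix, and in that case $mj\ge n$. The other columns are independent and uniform. The fraction of the $m$-sets that contain a random column is at most $\theta=\min\{1,mj/n\}$.

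If $m=k$, let $B$ generate $\mC$. A set of $k+u$ columns can fail to span only if it contains $i\ge u+1$ random columns. Each of its $k$-subsets then contains a random column, so at most a fraction $\theta$ of the sets are of this kind. Such a set fails when its $i$ random columns lie in a hyperplane of a quotient space of dimension $i-u$. This has probability at most $q^{-u}/(q-1)$.

If $m<k$, let $B$ be a parity-check matrix of $\mC$. A set of $k+u$ coordinates fails when the other $m-u$ columns of $B$ are dependent. This requires a random column among them. Exposing the fixed columns first, the probability of a dependence is at most $\sum_{l<m-u}q^{l-m}\le q^{-u}/(q-1)$.

In both cases the mean of $\varphi_{k+u}(\mC)$ is at most $\theta q^{-u}/(q-1)$. We substitute this into~\eqref{eq:gap}, use $\frac{n}{n-k-u}\le\frac{(u+1)n}{n-k}$, and sum over $u$.
\end{proof}

We next show that, for odd $q$, a few carefully chosen extra columns do little better than random ones.

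\begin{definition}
Let $G$ have $n$ columns, and let $y$ be the number of distinct points of an NRC $\Gamma$ that occur among them. The \emph{defect} of $G$ with respect to $\Gamma$ is $e=n-y$. The number of \emph{holes} is $h=q+1-y$, so that $e=j+h$.
\end{definition}

\begin{lemma}\label{lem:chords}
Let $\Gamma$ be an NRC in $\PP(V)$ with $\dim V\ge4$, and let $v$ be a point off $\Gamma$. For all but at most two points $a\in\Gamma$, the projection of $v$ from $a$ lies off the projection of $\Gamma$.
\end{lemma}
\begin{proof}
If the conclusion fails for $a$, then $v$ lies on a chord through $a$ or on the tangent at $a$. Any four points of $\Gamma$, counted with multiplicity, are independent. Hence two distinct chords or tangents cannot meet off $\Gamma$, and $v$ lies on at most one of them.
\end{proof}

\begin{proposition}\label{prop:cost}
Let $q$ be odd and $k\ge3$. Suppose that a $k\times n$ matrix $G$ has defect $e$ and $h$ holes with respect to an NRC $\Gamma$, where $e(k-1)\le n$ and $2h+6k\le q$. Then
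\[
\sigma(G)\ge\frac{ek}{nq}\Big(1-\frac{e(k-1)}{n}\Big)\Big(1-\frac{2h+6k}{q}\Big).
\]
\end{proposition}
\begin{proof}
Let $Y$ be a set of $y$ columns that represent distinct points of $\Gamma$. A random $k$-set has exactly one column outside $Y$ with probability at least $\frac{ek}{n}(1-\frac{e(k-1)}{n})$. It is therefore enough to show that each column $v\notin Y$ lies in the span of a random $(k-1)$-subset of $Y$ with probability at least $\frac1q(1-\frac{2h+6k}{q})$.

If $v$ is zero or parallel to a column in $Y$, the probability is at least $(k-1)/y\ge1/q$. Otherwise $v$ is off $\Gamma$. Draw $k-3$ of the columns one at a time, projecting from each. Since $y-k\ge q/2$, Lemma~\ref{lem:chords} shows that $v$ ends up off the resulting conic with probability at least $1-4k/q$.

As $q$ is odd, $v$ is then collinear with at least $(q-1)/2$ disjoint pairs of rational points of the conic. The remaining columns of $Y$ miss only $h+k-3$ rational points. So the last two columns form one of these pairs with probability at least
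\[
\frac{(q-1)/2-(h+k-3)}{\binom{q+1}{2}}\ge\frac1q\Big(1-\frac{2h+2k}{q}\Big).
\]
Multiplying the two probabilities completes the proof.
\end{proof}

\section{A Stability Result in the Plane}\label{sec:plane}
Proposition~\ref{prop:cost} applies only to codes that are close to a Reed--Solomon code. We now show that a small value of $\sigma$ forces this, starting with $k=3$. For comparison, a random matrix has $\sigma\approx1/p$.

\begin{theorem}\label{thm:plane}
Let $p$ be a large prime, and let $G$ be a $3\times n$ matrix over $\F_p$ with $n\ge0.99p$ and $\sigma(G)\le10c/p$. Then at least $4p/5$ distinct points of some non-singular conic occur among the columns of $G$.
\end{theorem}

We need two bounds from St\"ohr--Voloch theory. They are the ramification formula for the linear series cut out by lines, and the main theorem of~\cite{sv} for the series cut out by conics. Both series have degree less than $p$, so the classical orders apply.

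\begin{theorem}[see \cite{sv,voloch}]\label{thm:sv}
Let $X$ be an absolutely irreducible plane curve in characteristic $p$, of geometric genus $g$ and degree $d$, where $2\le d<p/2$.
\begin{enumerate}
\item Let $i(\beta)\ge2$ be the intersection multiplicity of a branch $\beta$ of $X$ with its tangent line. Then
\[
\textstyle\sum_\beta(i(\beta)-2)\le3d+3(2g-2).
\]
\item If $d\ge3$ and $X$ is defined over $\F_p$, then $X$ has at most $\frac25d(p+5)+2(2g-2)$ non-singular $\F_p$-points.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Put $K=\lfloor10^{-10}p\rfloor$ and $D=\lceil10^{-5}p\rceil$.

\emph{Step 1: Cleaning.}
By Remark~\ref{rem:minors} we may assume $n=\lceil0.99p\rceil$. There are then at most $10^{-15}p^2/6$ dependent triples. Delete the columns that lie in more than $K$ of them. At most $5\cdot10^{-6}p$ columns are deleted, including all zero and all parallel columns.

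We are left with a set $S$ of distinct points, for which we keep the given vector representatives. Put $t=p+2-|S|>0$ and $\Delta=2t+2D$. Then
\begin{equation}\label{eq:sizes}
|S|-D\ge0.989p,\qquad \Delta\le0.0201p .
\end{equation}
Call a line $\ell$ \emph{rich} if $|\ell\cap S|\ge3$. Each $x\in S$ lies in at most $K$ collinear triples, so
\begin{equation}\label{eq:rich}
\sum_{\ell\ni x,\ \ell\text{ rich}}(|\ell\cap S|-2)\le K.
\end{equation}
Call two points of $S$ \emph{adjacent} if the line through them is not rich. By~\eqref{eq:rich}, each point is non-adjacent to at most $2K$ others. In particular, any four points have a common neighbor.

\emph{Step 2: The lemma of tangents.}
Let $\lambda_\ell$ be a linear form defining the line $\ell$. For $x\in S$ put
\[
f_x=\prod_{\ell\ni x}\lambda_\ell^{\,2-|\ell\cap S|},
\]
where the product is over the $p+1$ lines through $x$. This is a homogeneous rational function of degree $t$ on $\F_p^3/\langle x\rangle$.

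Let $x,y,z$ be pairwise adjacent, and use them as a basis. Every other point $s\in S$ has three non-zero coordinates. The lines through $x$ other than $xy$ and $xz$ are $X_2=aX_3$ with $a\ne0$, and $s$ lies on the one with $a=s_2/s_3$. Since $\prod_{a\ne0}a=-1$, we get
\[
\frac{f_x(z)}{f_x(y)}=(-1)^{t+1}\prod_{s\in S\setminus\{x,y,z\}}\frac{s_3}{s_2}.
\]
The product of this identity and its two cyclic shifts is
\begin{equation}\label{eq:tangents}
\frac{f_x(z)f_y(x)f_z(y)}{f_x(y)f_y(z)f_z(x)}=(-1)^{t+1}.
\end{equation}

In the dual plane, $x$ becomes the line $x^*=\{\xi:\xi\cdot x=0\}$. Define a function $g_x$ on $x^*$ by $g_x(x\times v)=f_x(v)$, where $\times$ is the cross product. All zeros and poles of $g_x$ are rational points, and its poles are the rich lines through $x$. For adjacent $x,y$ and $\xi=x\times y$, put
\[
\chi(x,y)=\frac{g_x(\xi)}{g_y(\xi)}=(-1)^t\frac{f_x(y)}{f_y(x)} .
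\]
By~\eqref{eq:tangents}, all pairwise adjacent $x,y,z$ satisfy
\begin{equation}\label{eq:sign}
\chi(x,y)\chi(y,z)\chi(z,x)=-1.
\end{equation}

Fix $o\in S$ and put $\omega_x=\chi(o,w)^2\chi(w,x)^2$, where $w$ is a common neighbor of $o$ and $x$. By~\eqref{eq:sign}, adjacent choices of $w$ give the same value. Any two choices are adjacent to a third, so $\omega_x$ is well defined. For adjacent $x,y$, a common neighbor of $o,x,y$ shows that $\omega_y=\omega_x\chi(x,y)^2$.

It follows that the functions $F_x=\omega_xg_x^2$ are compatible. At the point $x^*\cap y^*$, the functions $F_x$ and $F_y$ take the same finite non-zero value if $x,y$ are adjacent, and both have a pole otherwise.

\emph{Step 3: Interpolation.}
Write $F_x=A_x/B_x$ with coprime forms on $x^*$. By~\eqref{eq:rich}, $\deg B_x\le2K$. We look for ternary forms $P$ and $Q$ over $\F_p$, of degrees $D+2t$ and $D$, such that
\begin{equation}\label{eq:interp}
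PB_x-QA_x=0\quad\text{on }x^*
\end{equation}
for all $x\in S$. We impose these conditions one point at a time.

For the $i$-th point $x$, the left side of~\eqref{eq:interp} is a binary form of degree at most $D+2t+2K$. By compatibility, it already vanishes wherever $x^*$ meets an earlier line. By~\eqref{eq:rich} there are at least $i-1-K$ such points. With $L=D+2t+2$, the $i$-th point therefore imposes at most $\max\{0,L+3K-i\}$ new linear conditions. The total is at most
\[
\binom{L+3K}{2}\le\binom L2+3K(L+3K).
\]
There are $\binom L2+\binom{D+2}{2}$ unknown coefficients, and $3K(L+3K)<10^{-11}p^2<D^2/2$. So a solution $(P,Q)\ne(0,0)$ exists. If one of the two forms were zero, the other would vanish on $|S|>\Delta$ lines and be zero as well. Hence both are non-zero.

Divide $P$ and $Q$ by their greatest common divisor, and discard the at most $D$ points $x$ whose line $x^*$ is a component of that divisor. Let $S'$ be the set of remaining points, so that $|S'|\ge0.989p$. Now $P$ and $Q$ are coprime, $\deg PQ\le\Delta$, and~\eqref{eq:interp} holds for $x\in S'$. For such $x$, neither form vanishes identically on $x^*$, since otherwise both would. Thus $P/Q$ restricts to $F_x$ on $x^*$. We call the common zeros of $P$ and $Q$ \emph{base points}.

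\emph{Step 4: The branch curve.}
From now on we work over $\overline{\F}_p$. Let $\mR$ be the reduced curve defined by the irreducible factors of odd multiplicity in $PQ$, and let $\rho\le\Delta$ be its degree. It is defined over $\F_p$.

We claim that $\rho>0$. Otherwise $P=P_1^2$ and $Q=Q_1^2$, so $P_1/Q_1=\gamma_xg_x$ on $x^*$ for a constant $\gamma_x\ne0$. If $x,y\in S'$ are adjacent and $x^*\cap y^*$ is not a base point, then evaluating at that point gives $\chi(x,y)=\gamma_y/\gamma_x$. There are at most $\Delta D$ base points, and each excludes at most one adjacent pair. More than $|S'|^2/4$ pairs remain, so by Mantel's theorem three of them form a triangle. The product of $\chi$ around it is $1$, which contradicts~\eqref{eq:sign}.

For $x\in S'$, the restriction of $PQ$ to $x^*$ is $\omega_x(Qg_x)^2$. Therefore \emph{$x^*$ meets $\mR$ with even multiplicity at every point}.

\emph{Step 5: Counting intersections.}
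Let the components of $\mR$ have degrees $d_i$ and geometric genera $\pi_i$. Let $\mu_\xi$ be the multiplicity of a singular point $\xi$ of $\mR$, and put $M=\sum_\xi\mu_\xi(\mu_\xi-1)$. There are at most $\rho$ components, so the genus formula for reduced plane curves gives
\begin{equation}\label{eq:genus}
\textstyle\sum_i2\pi_i\le\rho^2-\rho-M .
\end{equation}
In particular, $\sum\mu_\xi\le M$ and $\sum\mu_\xi^2\le2M\le2\rho^2$.

By B\'ezout's theorem, the intersection multiplicities of the branches of $\mR$ with the lines $x^*$, $x\in S'$, add up to $\rho|S'|$. Write this sum as $I_1+I_2$, where $I_2$ collects the terms in which the line is the tangent of the branch.

By Step~4, the terms of $I_1$ occur only at singular points. Hence $I_1\le\sum\mu_\xi\nu_\xi$, where $\nu_\xi$ is the number of our lines through $\xi$. The points with $\nu_\xi\le2$ contribute at most $2M$. The others correspond to rich lines, so by~\eqref{eq:rich}
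\[
\sum_{\nu_\xi\ge3}\nu_\xi^2\le\sum_{x\in S}\ \sum_{\ell\ni x,\ \ell\text{ rich}}|\ell\cap S|\le3Kp .
\]
The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:I1}
I_1\le2M+\rho\sqrt{6Kp}.
\end{equation}

Each branch occurs at most once in $I_2$. Branches of linear components do not occur, since no $x^*$ with $x\in S'$ is a component of $\mR$. At most $M$ branches are centered at singular points. Each component of $\mR$ is coprime to one of $P,Q$, so $\mR$ contains at most $\rho\Delta$ base points.

Call a point of $\mR$ \emph{good} if it is non-singular, is not a base point, and has tangent $x^*$ for some $x\in S'$. Let $U$ be the number of good points. By Theorem~\ref{thm:sv}(1) and~\eqref{eq:genus},
\begin{equation}\label{eq:I2}
I_2\le2(M+\rho\Delta+U)+3(\rho^2-M).
\end{equation}

Exactly one of $P,Q$ vanishes at a good point. The point is thus a zero or a pole of the corresponding $F_x$, so it is \emph{rational}. Being non-singular on $\mR$, it lies on a component defined over $\F_p$.

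Suppose that the theorem fails for $G$. The tangents of a non-singular conic form a non-singular conic in the dual plane, because $p$ is odd. So each component of degree two has fewer than $4p/5$ good points. Linear components have none. Applying Theorem~\ref{thm:sv}(2) to the other components, we obtain
\[
U\le\sum_i\Big(\frac25d_i(p+5)+4\pi_i\Big)\le\frac25p\rho+2(\rho^2-M).
\]
Together with~\eqref{eq:I1} and~\eqref{eq:I2}, this yields
\[
\rho|S'|\le\rho\sqrt{6Kp}+2\rho\Delta+\tfrac45p\rho+7\rho^2 .
\]
Since $0<\rho\le\Delta$, it follows from~\eqref{eq:sizes} that
\[
|S'|\le\sqrt{6Kp}+9\Delta+\tfrac45p<0.982p,
\]
a contradiction.
\end{proof}

\begin{remark}\label{rem:fields}
Theorem~\ref{thm:plane} does not extend to all fields. For large odd squares $q$ there are complete arcs with $q-\sqrt q+1$ points~\cite{fht}. They have no collinear triples and lie on no conic, so they share at most $(q+3)/2$ points with any conic.
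\end{remark}

\section{Stability in Higher Dimension}\label{sec:higher}
We lift Theorem~\ref{thm:plane} by induction on $k$. The number of steps may be proportional to $p$, so the steps must lose almost nothing. For this reason the next lemma allows arbitrary centers of projection when $k\ge5$.

\begin{lemma}\label{lem:glue}
Let $\dim V=k\ge4$, and let $a,b\in V$ be independent. Let $Y\subseteq V$ have at least $k+12$ elements. Suppose that their images in $V/\langle a\rangle$ are distinct points of an NRC $\Gamma_a$, and that their images in $V/\langle b\rangle$ are distinct points of an NRC $\Gamma_b$. If $k=4$, suppose also that $b$ projects into $\Gamma_a$ and $a$ into $\Gamma_b$. Then, after removing at most two elements, $Y$ lies in a hyperplane or consists of distinct points of an NRC.
\end{lemma}
\begin{proof}
Suppose first that $b$ projects into $\Gamma_a$ and $a$ into $\Gamma_b$. At most one element of $Y$ lies in $\langle a,b\rangle$, and we remove it. The projections of $\Gamma_a$ and $\Gamma_b$ to $V/\langle a,b\rangle$ are NRCs with at least $k$ common points, so they coincide. Using one parametrization for all three curves, we can identify
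\begin{gather*}
(V/\langle a,b\rangle)^*=\Lambda_{k-3},\\
(V/\langle a\rangle)^*=l^{-1}\Lambda_{k-2},\qquad (V/\langle b\rangle)^*=l'^{-1}\Lambda_{k-2},
\end{gather*}
for some linear forms $l$ and $l'$. Each $y\in Y$ acts on all three spaces as the same non-zero multiple of the evaluation at a point $s_y$, and the points $s_y$ are distinct.

The last two spaces span $V^*$ and intersect in the first. We thus get a linear map from $V^*$ onto $l^{-1}\Lambda_{k-2}+l'^{-1}\Lambda_{k-2}$ through which every $y\in Y$ factors. If $l$ and $l'$ are proportional, this map has a non-zero kernel, and $Y$ lies in a hyperplane. Otherwise it is an isomorphism onto $(ll')^{-1}\Lambda_{k-1}$, and $Y$ lies on an NRC.

In the remaining case $k\ge5$, and by symmetry we may assume that $b$ projects off $\Gamma_a$. By Lemma~\ref{lem:chords} we can project successively from $k-5$ elements of $Y$ while keeping this property. The preimage of any hyperplane of the quotient contains these elements. It is therefore enough to treat $k=5$ and to find a hyperplane that contains all but two elements of $Y$. We may work over the algebraic closure.

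Now $\Gamma_a$ and $\Gamma_b$ are twisted cubics. The projection of $\Gamma_a$ from $b$ is an irreducible plane cubic $Z$, and $\Gamma_a$ is its normalization. All but at most two elements of $Y$ project to distinct non-singular points of $Z$. The projection of $\Gamma_b$ from $a$ is irreducible of degree at most three and shares more than nine points with $Z$, so it equals $Z$.

Both $\Gamma_a$ and $\Gamma_b$ are thus the normalization of $Z$, embedded by the complete linear series of the pullback of $\mathcal O_Z(1)$. This gives a linear isomorphism $\psi:V/\langle a\rangle\to V/\langle b\rangle$ that maps $\Gamma_a$ to $\Gamma_b$ and commutes with the projections to $V/\langle a,b\rangle$. The linear map
\[
v\mapsto\psi(v+\langle a\rangle)-(v+\langle b\rangle)
\]
vanishes at every $y\in Y$ that lies over a non-singular point of $Z$. It does not vanish at $a$, so its kernel lies in a hyperplane.
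\end{proof}

\begin{theorem}\label{thm:stability}
Let $p$ be a large prime, $3\le k\le p/50$, and $0.99p\le n-k\le1.01p$. If a $k\times n$ matrix $G$ over $\F_p$ satisfies $\sigma(G)\le2c/p$, then its defect with respect to some NRC is at most $5\sigma(G)p^2/k$.
\end{theorem}
\begin{proof}
Note that $n\le1.03p$. It suffices to find an NRC with
\begin{equation}\label{eq:rough}
n-e\ge4p/5\qquad\text{and}\qquad e(k-1)\le n/2.
\end{equation}
Indeed, we then have $2h+6k\le0.53p$, and Proposition~\ref{prop:cost} gives $\sigma(G)\ge ek/(5p^2)$.

Fix $r=n-k$, which contraction preserves. Put
\[
\tau_3=\frac{10c}{p},\qquad \tau_k=\frac{5c}{p}\cdot\frac{r+4}{r+k}\quad(k\ge4).
\]
Since $\tau_k\ge2c/p$, it is enough to prove the conclusion under the hypothesis $\sigma(G)\le\tau_k$. We use induction on $k$. For $k=3$, Theorem~\ref{thm:plane} gives~\eqref{eq:rough}.

Let $k\ge4$, and call a column $a$ \emph{usable} if $\sigma(G/a)\le\tau_{k-1}$. By induction, $G/a$ then has defect at most $E=50cp/(k-1)$ with respect to an NRC $\Gamma_a$. Also, $G/a$ has no zero column, since that would give $\sigma(G/a)\ge(k-1)/(n-1)$. Hence any two usable columns are independent.

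Recall that $\sigma(G/a)$ has average $\sigma(G)$. If $k\ge5$, its two smallest values are at most $\tau_kn/(n-1)=\tau_{k-1}$, so there are two usable columns $a,b$. If $k=4$, at least $n/2>2E+1$ columns are usable. For each usable $a$, at most $E$ columns project off $\Gamma_a$. So there are usable columns $a,b$ such that $b$ projects into $\Gamma_a$ and $a$ into $\Gamma_b$.

In both cases Lemma~\ref{lem:glue} applies to a set of at least $n-2E-2$ columns. Thus all but at most $2E+4$ columns lie in a hyperplane or are distinct points of an NRC. We have $(2E+4)k\le n/10$. The first alternative would give $\sigma(G)\ge9/10$, so the second holds, and~\eqref{eq:rough} follows.
\end{proof}

\section{Asymptotic Estimates and Comparisons}\label{sec:estimates}
We first count the singular maximal minors of a matrix that is too long to be MDS.

\begin{theorem}\label{thm:minors}
Let $p$ be a large prime, and let $\mC$ be an $[n,k]_p$ code with $j\ge1$, $m\ge3$ and $n-m\ge0.99p$. Then
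\[
\sigma(\mC)\ge\min\Big\{\frac cp,\ \frac{mj}{5p^2}\Big\}.
\]
If moreover $mj\le cp$, then
\[
\sigma(\mC)\ge\frac{mj}{p^2}\Big(1-\frac{9mj}{p}\Big).
\]
\end{theorem}
\begin{proof}
By duality we may assume $k=m$. We may also assume $\sigma(\mC)\le2c/p$, since both bounds hold otherwise.

By Remark~\ref{rem:minors}, we can pass to a matrix $G'$ with $\sigma(G')\le\sigma(\mC)$ that has $k'=\min\{k,\lfloor p/50\rfloor\}$ rows and $k'+r'$ columns, where $r'=\min\{n-k,\lfloor1.01p\rfloor\}$. Put $j'=k'+r'-p-1$. If either parameter was lowered, then $j'\ge0.01p-2$. So in all cases $k'j'\ge\min\{kj,p/100\}$. The defect of $G'$ with respect to any NRC is at least $j'$. Theorem~\ref{thm:stability} gives $\sigma(G')\ge k'j'/(5p^2)$, which proves the first bound.

If $kj\le cp$, Theorem~\ref{thm:stability} applies to a generator matrix of $\mC$ itself. Let $e=j+h$ be the resulting defect, and put $x=ek/p$. Then
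\begin{equation}\label{eq:x}
kj/p\le x\le5p\,\sigma(\mC)\le10c .
\end{equation}
We have $n\le p+1+e\le(1+x)p$ and $2h+6k\le7xp$. Proposition~\ref{prop:cost} therefore gives
\begin{equation}\label{eq:sharp}
p\,\sigma(\mC)\ge\frac{x(1-x)(1-7x)}{1+x}\ge x-9x^2 .
\end{equation}
The right side is increasing in the range~\eqref{eq:x}, and the second bound follows.
\end{proof}

We can now state our answer to Problem~\ref{prob}.

\begin{theorem}\label{thm:main}
Let $p$ be a large prime and $n=p+1+j$ with $j\ge1$. Suppose that $m=\min\{k,n-k\}\ge3$ and $n-m\ge0.99p$.
\begin{enumerate}
\item We have
\[
\gap[n,k]_p=\Theta\Big(\frac{n}{n-k}\min\Big\{\frac1p,\ \frac{mj}{p^2}\Big\}\Big).
\]
\item If $mj\le cp$, then
\[
\gap[n,k]_p=\frac{n}{n-k}\cdot\frac{mj}{p^2}\Big(1+O\Big(\frac{mj}{p}\Big)\Big).
\]
\item Let $mj^2\le cp$, and let $\mC$ be an optimal $[n,k]_p$ code. Whichever of $\mC$ and $\mC^\perp$ has dimension $m$ is obtained, up to monomial equivalence, by adding $j$ coordinates to a doubly extended Reed--Solomon code.
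\end{enumerate}
\end{theorem}
\begin{proof}
Let $\mC$ be optimal. By~\eqref{eq:gap} and Proposition~\ref{prop:upper},
\begin{equation}\label{eq:sandwich}
\begin{split}
\sigma(\mC)&\le\frac{n-k}{n}\gap[n,k]_p\\
&\le\Big(1+\frac4p\Big)\min\Big\{\frac1p,\ \frac{mj}{p^2}\Big\}.
\end{split}
\end{equation}
The first two statements follow from Theorem~\ref{thm:minors}.

For the third, put $x_0=mj/p\ge3/p$. By~\eqref{eq:sandwich} we have $p\,\sigma(\mC)\le(1+4/p)x_0\le2c$. So~\eqref{eq:x} and~\eqref{eq:sharp} hold for the code of dimension $m$. The former gives $x\le6x_0$, and the latter then gives
\[
\frac{hm}{p}=x-x_0\le9x^2+\frac{4x_0}{p}\le326x_0^2 .
\]
Thus $h\le326mj^2/p<1$. There are no holes, so all $p+1$ points of the NRC occur among the columns.
\end{proof}

\begin{example}
Let $n=p+2$ and $p\to\infty$. For fixed $k\ge3$ the gap is $(k+o(1))/p^2$. For $k=\lfloor p/100\rfloor$ it is $\Theta(1/p)$, although it is zero at length $p+1$. This is the same order as the gap $1/(p-1)+O(1/p^2)$ that~\cite[Proposition~3]{source} finds for the much longer simplex codes.
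\end{example}

\begin{remark}
Theorem~\ref{thm:minors} can be compared with two earlier bounds. For $2\le m\le p$, Ball's theorem~\cite{ball} gives $\sigma(\mC)\ge1/\binom nk$, which is exponentially small at constant rate. The classical counting argument contracts to dimension two, where there are only $p+1$ projective points, and gives
\[
\sigma(\mC)\ge(j-m+2)\Big/\binom{n-m+2}{2}.
\]
This is trivial for $j\le m-2$. When $mj=o(p)$, it falls short of the true minimum by a factor of at least $(1-o(1))m/2$.
\end{remark}

\section{Conclusions and Future Work}
Over large prime fields, we determined the order of the gap between the optimal coverage depth and the MDS bound when $n\ge p+2$, $m\ge3$ and $n-m\ge0.99p$. We also found its leading term when $mj=o(p)$. The lower bounds come from showing that a code with few singular minors is close to a Reed--Solomon code or to the dual of such a code.

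Our results do not cover the case where both $k$ and $n-k$ are below $0.99p$, which requires $n<1.98p$. They also do not give the leading constant when $mj$ is comparable to $p$. Finally, the lower bounds are proved only for prime fields. Other fields need different statements, as shown by Remark~\ref{rem:fields} and by the $[q+2,3]_q$ MDS codes that exist for even $q$.

\end{document}
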